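# Subcube Heavy Hitters in Near-Linear Space without Learning the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A subcube heavy hitter query on a stream of $d$-dimensional items names some coordinates and a joint value for them. It asks whether that value has frequency at least $\gamma$ or below $\gamma/4$. In general, answering all queries takes space quadratic in $d$. Kveton, Muthukrishnan, Vu and Xian obtained near-linear space under a Naive Bayes model with an observed class, by storing the model's parameters. They asked about more general models.

We obtain space near-linear in $d$ for three broad classes of models, without learning or storing the model.

1. *Bounded influence.* This includes Markov random fields with unknown, possibly dense structure, hidden variables, arbitrary external fields, and bounded total interaction at each coordinate.
2. *Negative dependence.* This includes determinantal point processes and all completely log-concave distributions, provided that item probabilities are bounded away from one.
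3. *Unpredictability.* Here we assume only that the other coordinates change the probability of each event $X_a\ne u$ by a bounded factor.

For the first two classes, one pass in arbitrary order suffices if the stream is within $(\gamma/\log d)^{O(1)}$ of the model. That algorithm has an exponential-time post-processing step. For the second class we also give a polynomial-time two-pass algorithm, which tolerates model error $\gamma/10$ if the pair marginals nearly match. For the third class we give a polynomial-time one-pass algorithm for fixed $\gamma$, provided the stream consists of at least polynomially many independent samples.

## 1 Introduction

Records in analytics streams have many attributes, and most of them nearly always take a default value: the product was not bought, or the page was not visited. A conjunction of very many attribute values can therefore be frequent. A small sample estimates any one conjunction well, but it cannot estimate all of them. Even for independent bits that equal one with probability $1/d$, a sample of $o(d)$ items badly misjudges some conjunction. This paper asks which assumptions about the data allow all conjunctions to be estimated in near-linear space.

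**Subcube heavy hitter problems.** The stream consists of items $x_1,\dots,x_m\in\{0,\dots,n-1\}^d$. A *literal* $(a,u)$ is the condition that coordinate $a$ has value $u$. A *cell* $E=(T,v)$ is the conjunction of the literals $(a,v_a)$ for $a\in T$, and $f(E)$ is the fraction of items that satisfy it. Following [KMVX], two kinds of queries arrive after the stream.

- $\mathrm{Query}(T,v)$ must return YES if $f(T,v)\ge\gamma$ and NO if $f(T,v)<\gamma/4$.
- $\mathrm{AllQuery}(T)$ lists the values $v$ that receive YES.

With probability at least $3/4$, each of our algorithms estimates $f(E)$ within $\gamma/3$ for all cells simultaneously. This solves both problems. We answer YES when every prefix of $(T,v)$ has estimate at least $5\gamma/8$. An accepted prefix has frequency above $\gamma/4$. As in [KMVX], AllQuery can thus extend accepted prefixes one coordinate at a time, trying the $O(1/\gamma)$ values in a Misra–Gries summary of that coordinate. It uses $O(|T|/\gamma^2)$ estimates.

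A *model* is the distribution $Q$ of a random item $X$. Write $q_{a,u}=Q(X_a\ne u)$. The stream is *$\alpha$-close* to $Q$ if, for all cells and all literals,

$$|f(E)-Q(E)|\le\alpha,\qquad |f(X_a=u)-Q(X_a=u)|\le\alpha\,(q_{a,u}+1/d).$$

The first condition is the one used in [KMVX], whose models satisfy the second with zero error. Both hold with high probability for $\tilde O(d/\alpha^2)$ or more independent samples from $Q$, in any order. The notation $\tilde O$ hides factors polylogarithmic in $d,n,m$.

**Related works.** Liberty, Mitzenmacher, Thaler and Ullman [LMTU] proved that sampling is essentially the best sketch for itemset frequencies. For long queries and constant error, it needs $\Omega(d^2)$ bits. Cormode, Dickens and Woodruff [CDW] proved exponential lower bounds for several other statistics of projected data.

The closest work is that of Kveton, Muthukrishnan, Vu and Xian [KMVX]. They use two passes and $\tilde O(\ell d/\gamma)$ space when the stream is within $\gamma/10$ of Naive Bayes with $\ell$ observed classes. An earlier sketch [KB+] estimates frequencies of complete items under a given graphical model. Both evaluate a formula in stored parameters.

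Algorithms that learn Markov random fields, such as [KM], keep quadratically many parameters even for pairwise models. Bresler and Karzand [BK] showed that low-order marginals of tree Ising models without external fields can be predicted without recovering the tree. We share their aim of prediction without recovery, but our resource is memory and our queries have unbounded length.

**Our contributions.** Each assumption has a known parameter $C\ge2$. Nothing else about the model is given to the algorithm.

- Suppose the model has bounded influence or negative dependence, and let $1\le J\le\log_2d$. If the stream is $(\gamma/CJ)^{O(1)}$-close to the model, one pass and $\tilde O(d^{1+1/J})\operatorname{poly}(C/\gamma)$ space suffice, in any order (Theorems 3.3 and 4.4). Constant $J$ tolerates model error independent of $d$, and $J=\lfloor\log_2d\rfloor$ gives near-linear space. There is one exponential-time computation after the stream.
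- Under negative dependence, two passes, polynomial time and $\tilde O(d)\operatorname{poly}(C/\gamma)$ space suffice for $\gamma/10$-close streams. This needs the one- and two-coordinate marginals to match up to inverse polynomial error (Theorem 4.4).
- Under unpredictability alone, one pass, polynomial time and $\tilde O(d)$ space suffice for fixed $C$ and $\gamma$. This needs a stream of at least $(dn)^{K}$ independent samples, where $K$ depends on $C$ and $\gamma$ (Theorem 5.3).

We show that in these models the frequency of a long conjunction is nearly determined by a few linear forms in its indicator vector. We call these forms a *signature*. A query can then be replaced by a canonical *surrogate* with nearly the same signature. There are so few surrogates that polylogarithmically many sampled items are accurate on all of them.

**Background on the models.** A small number of parameters is not what makes our results possible. Take a uniform word from an arbitrary subset of a binary code of positive rate and relative distance $1/4$, and flip each bit with probability $1/10$. These distributions have bounded influence with $C=10$. Doubly exponentially many of them are pairwise far apart in total variation, so no polynomial-space algorithm can learn them in that distance.

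Some restriction is needed. Flipping each bit with probability $\epsilon/d$ gives any binary data set bounded influence with $C=d/\epsilon$, and changes frequencies by at most $\epsilon$. By [LMTU], the space for estimating all frequencies must therefore grow polynomially with $C$. Space $\Omega(d)$ is necessary already for independent bits.

Our polynomial factors are large, and we report no experiments. Our assumptions also exclude Naive Bayes models with unbounded likelihood ratios, which [KMVX] handles when the class is observed.

## 2 The Surrogate Algorithm

Throughout, $d\ge2$, $\epsilon=\gamma/8$, and $\alpha\le\gamma/10$ is a known bound on the closeness. The *cost* of a cell $(T,v)$ is $\sum_{a\in T}q_{a,v_a}$. Each model will satisfy the following for a known $L\ge2$.

> **(P1)** $Q(E)\cdot\mathrm{cost}(E)\le L$ for every cell $E$.

**Weights.** Run the Misra–Gries algorithm [MG] on each coordinate with $\lceil1/\alpha\rceil$ counters. Every decrement step discards at least $1/\alpha$ occurrences of values other than $u$. Its estimate $\tilde f_a(u)$ is therefore too small by at most $\alpha f(X_a\ne u)$, a case of the tail bound in [BICS]. The *weight* $w_{a,u}=1-\tilde f_a(u)+1/d$ then satisfies

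$$|w_{a,u}-q_{a,u}-1/d|\le3\alpha\,(q_{a,u}+1/d).\tag{1}$$

In particular, it is within a factor two of $q_{a,u}+1/d$. The weight of a cell is the sum of the weights of its literals.

Let $B=2L/\epsilon+2$, and fix $\beta\le1/(4L)$. Call coordinate $a$ *quiet* if $w_{a,u}\le\beta$ for some $u$. This $u$ is unique, and we call it the *default* $o_a$. Let $R$ be the set of quiet coordinates. For $a\in R$ write

$$w_a=w_{a,o_a},\qquad q_a=q_{a,o_a},\qquad \xi_a=\mathbf 1[X_a\ne o_a].$$

A *head* is a cell of weight at most $B$ whose literals all have weight above $\beta$. It has at most $B/\beta$ literals. Let

$$\mathcal P=\{\theta\in[0,1]^R:\langle w,\theta\rangle\le B\},$$

and let $\mathcal P_H$ consist of the points of $\mathcal P$ that vanish on the coordinates of the head $H$. We always write $\nu=\theta-\theta'$ for a difference of two points of $\mathcal P$. We will repeatedly use

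$$\sum_a|\nu_a|w_a\le2B,\qquad q_a\le2w_a\le2\beta.\tag{2}$$

For $\theta\in\mathcal P_H$ define

$$\chi_{H,\theta}=\mathbf 1_H\prod_{a\in R}(1-\theta_a\xi_a),\qquad Q(H,\theta)=\mathbb E_Q\,\chi_{H,\theta}.$$

The function $\chi_{H,\theta}$ is an average of cell indicators: include each default literal independently with probability $\theta_a$. Its means under $f$ and $Q$ thus differ by at most $\alpha$.

> A *$(t,A)$-signature* is a matrix $\Lambda\in\mathbb R^{t\times R}$ whose column $a$ has Euclidean norm at most $Aw_a$, such that for every head $H$ and all $\theta,\theta'\in\mathcal P_H$,
> $$\|\Lambda(\theta-\theta')\|\le1\quad\Longrightarrow\quad|Q(H,\theta)-Q(H,\theta')|\le\epsilon/2.$$

**Algorithm details.** Round the entries of $\Lambda$ toward zero to multiples of $1/(2dt)$, and call the result $\bar\Lambda$. Then $\|(\Lambda-\bar\Lambda)\nu\|\le1/2$. Keep $s$ independent uniform stream items by reservoir sampling, independently of $\Lambda$.

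> 1. If the query cell $E$ has weight above $B$, output $0$.
> 2. Otherwise split $E$ into a head $H$ and a set $S$ of default literals. Compute $y=\bar\Lambda\mathbf 1_S$.
> 3. Set $z_0=0$ and $I=\lceil16A^2B^2\rceil$. For $i=1,\dots,I$, let $\theta^i$ minimize $\langle z_{i-1},\bar\Lambda\theta\rangle$ over $\mathcal P_H$, breaking ties by a fixed rule. Set $z_i=z_{i-1}+\bar\Lambda\theta^i-y$.
> 4. Let $\theta=\frac1I\sum_i\theta^i$ be the surrogate. Output the sample mean of $\chi_{H,\theta}$.

Step 3 is the standard greedy method for approximate Carathéodory problems. Each minimization is a fractional knapsack problem.

**Theorem 2.1.** Suppose that (P1) holds, that $f$ and $Q$ differ by at most $\alpha$ on cells, and that the weights are within a factor two of $q_{a,u}+1/d$. Let $\Lambda$ be a $(t,A)$-signature with $A\ge1$, and take

$$s=O\big(\epsilon^{-2}\,(t\log(ABdt)+(B/\beta)\log(dn))\big).$$

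With probability $0.99$, every estimate has error at most $2\alpha+\epsilon<\gamma/3$. The space beyond the weights, and the time per estimate, are $\tilde O(d)\operatorname{poly}(t,A,B,1/\beta)$.

*Proof.* A cell of weight above $B$ has cost above $B/2-1=L/\epsilon$. By (P1), its frequency is at most $\epsilon+\alpha$.

For any other cell, $\mathbf 1_S\in\mathcal P_H$, so $\langle z_{i-1},\bar\Lambda\theta^i-y\rangle\le0$. Hence $\|z_i\|^2\le\|z_{i-1}\|^2+(2AB)^2$, and $\|\bar\Lambda\theta-y\|=\|z_I\|/I\le1/2$. It follows that $\|\Lambda(\theta-\mathbf 1_S)\|\le1$. The mean of $\chi_{H,\theta}$ under $f$ is therefore within $2\alpha+\epsilon/2$ of $f(E)$.

The surrogate depends on the query only through $(H,y)$. There are at most $(dn+1)^{B/\beta}(4ABdt+1)^t$ such pairs. By Hoeffding's inequality and a union bound, all their sample means are accurate within $\epsilon/2$. The resource bounds follow from the description of the algorithm. ∎

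It remains to find signatures. We use this form of the Johnson–Lindenstrauss lemma.

**Lemma 2.2** ([Ach]). Let $\phi_1,\dots,\phi_d$ be Euclidean vectors and $0<\eta<1$. Let $\Pi$ have $t=O(\eta^{-2}\log d)$ rows and independent uniform entries $\pm t^{-1/2}$. With probability $0.99$, for all $a,b$,

$$|\langle\Pi\phi_a,\Pi\phi_b\rangle-\langle\phi_a,\phi_b\rangle|\le\eta\|\phi_a\|\|\phi_b\|.$$

## 3 The Bounded Influence Assumption

**The bounded influence assumption.** Write $X_{-a}$ for all coordinates except $a$. For a function $\lambda$, let $\mathrm{osc}_b\lambda$ be the largest change caused by changing only coordinate $b$.

> There is a hidden variable $Z$, with any number of values, such that for every literal, $\Pr[X_a\ne u\mid X_{-a},Z]$ is given by a function $\lambda_{a,u}(X_{-a},Z)$ that everywhere satisfies
> $$q_{a,u}/C\le\lambda_{a,u}\le Cq_{a,u},\qquad\sum_{b\ne a}\mathrm{osc}_b\,\lambda_{a,u}\le Cq_{a,u}.$$

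The second condition resembles Dobrushin's, but $C$ need not be small and correlations need not decay. For example, consider

$$\Pr(x,z)\ \propto\ \mu(z)\exp\Big(\sum_ah_a(x_a)+\sum_{e\subseteq[d]}\psi_e(x_e,z)\Big),\qquad\max_a\sum_{e\ni a}|e|\,\|\psi_e\|_\infty\le\omega,$$

with arbitrary $\mu$ and arbitrary fields $h_a$. Then $\ln\lambda_{a,u}$ stays within $2\omega$ of a constant, and $\mathrm{osc}_b\ln\lambda_{a,u}\le4\sum_{e\ni a,b}\|\psi_e\|_\infty$. The assumption holds with $C=(2+4\omega)e^{4\omega}$. This covers Ising and Potts models and Boltzmann machines with bounded total interaction at each observed coordinate.

**Lemma 3.1.** Under bounded influence, (P1) and the following properties hold with $L=C^3$ and $\sigma=1$.

- **(P2)** $\mathbb E\,\xi_a\xi_b\xi_c\le Lq_aq_bq_c$ for distinct $a,b,c\in R$.
- **(P3)** The matrix $\Gamma$ with $\Gamma_{aa}=Lq_a^2$ and $\Gamma_{ab}=\sigma\,\mathrm{Cov}(\xi_a,\xi_b)$ for $a\ne b$ is positive semidefinite.
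- **(P4)** For every head $H$ and all $\theta,\theta'\in\mathcal P_H$,
$$|Q(H,\theta)-Q(H,\theta')|\le4LB\Big(|\langle q,\nu\rangle|+\sqrt{\nu^\top\Gamma\nu}+\beta\Big).$$

*Proof.* The chain rule gives $Q(E)\le e^{-\mathrm{cost}(E)/C}$, which implies (P1). It also gives (P2).

Write $\lambda_a=\lambda_{a,o_a}$, and let $\Sigma$ be the covariance matrix of the $\lambda_a$. Fix $a\ne b$, and let $\lambda_a^\circ$ be $\lambda_a$ with coordinate $b$ reset to $o_b$. Conditioning on $(X_{-a},Z)$ and on $(X_{-b},Z)$ respectively gives

$$\mathbb E\,\xi_a\xi_b=\mathbb E\,\lambda_a\xi_b,\qquad\mathbb E\,\lambda_a^\circ\xi_b=\mathbb E\,\lambda_a^\circ\lambda_b.$$

Hence $|\Gamma_{ab}-\Sigma_{ab}|\le2q_b\,\mathrm{osc}_b\lambda_a$. Also $\Sigma_{aa}\le Cq_a^2$. Discard the zero rows, where $q_a=0$. The symmetric matrix with entries $(\Gamma_{ab}-\Sigma_{ab})/(q_aq_b)$ has diagonal at least $L-C\ge2C$, and its absolute off-diagonal row sums are at most $2C$. Thus $\Gamma\succeq\Sigma\succeq0$, which proves (P3).

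For (P4), let $a$ lie outside $H$, and let $\chi^{(a)}$ be $\chi=\chi_{H,\theta}$ without the factor for $a$. It does not depend on $X_a$, and $|\chi^{(a)}-\chi|\le\xi_a$. Therefore

$$-\frac{\partial Q(H,\theta)}{\partial\theta_a}=\mathbb E\,\xi_a\chi^{(a)}=\mathbb E\,\lambda_a\chi^{(a)}=\mathbb E\,\lambda_a\chi\pm Cq_a^2.\tag{3}$$

By (2), the derivative in direction $\nu$ has absolute value at most

$$\mathbb E\Big|\sum_a\nu_a\lambda_a\Big|+8CB\beta\le|\langle q,\nu\rangle|+\sqrt{\nu^\top\Sigma\nu}+8CB\beta.$$

Integrating from $\theta'$ to $\theta$ proves (P4). ∎

**Algorithm details.** The algorithm uses only (P1)–(P4), with either sign $\sigma$. By (P4), it suffices to sketch the seminorm $\sqrt{\nu^\top\Gamma\nu}$. Joint statistics of very rare and fairly common events are expensive, because the former need many samples and the latter make each sample long. A seminorm obeys the triangle inequality, however, so we can treat each range of frequencies separately.

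Fix an integer $1\le J\le\log_2d$ and set

$$\delta=\frac{\epsilon}{16LB},\quad\kappa=\frac{\delta^2}{200J^2},\quad\beta=\frac{\kappa}{1000LB^3},\quad\alpha=\frac{\kappa\beta^2}{100},\quad\rho=d^{1/J}.$$

Partition $R$ into the *bands* $R_j=\{a\in R:\rho^{-j}\le w_a<\rho^{1-j}\}$ for $j=1,\dots,J$. Let $\mathcal S_j$ be the family of subsets of $R_j$ of weight at most $2B$. Each has at most $2B\rho^j$ elements.

Give every stream item an independent *level*, which is at least $i$ with probability $2^{-i}$. Rank the items by decreasing level, breaking ties by arrival. For a large constant $c_0$, put

$$m_j=c_0\alpha^{-2}B\rho^j\ln(2d),\qquad N=\lceil4m_1\rceil.$$

Let $\pi_j$ be the least power of two that is at least $\min(1,m_j/m)$. The *$j$th sample* consists of the items of level at least $\log_2(1/\pi_j)$. For $\theta$ supported on $R_j$, we estimate $g(\theta)=\mathbb E_Q\prod_a(1-\theta_a\xi_a)$ by

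$$\hat g(\theta)=1-\frac1{\pi_jm}\sum_{x\text{ in the }j\text{th sample}}\Big(1-\prod_a\big(1-\theta_a\xi_a(x)\big)\Big).$$

Let $\hat q_a=w_a-1/d$. For any family of numbers or vectors indexed by $R$, we write, for example, $q(S)=\sum_{a\in S}q_a$ and $q(\nu)=\sum_a\nu_aq_a$. For $S,S'\in\mathcal S_j$ define

$$D(S,S')=\frac{\hat g(\beta\mathbf 1_S+\beta\mathbf 1_{S'})-\hat g(\beta\mathbf 1_S)-\hat g(\beta\mathbf 1_{S'})+1}{\beta^2}-\hat q(S)\hat q(S').$$

We use a finite difference because closeness on cells does not control the second moments of the stream.

**Lemma 3.2.** With probability $0.99$, we have $|D(S,S')-\sigma\mathbf 1_S^\top\Gamma\mathbf 1_{S'}|\le\kappa$ for all $j$ and all $S,S'\in\mathcal S_j$.

*Proof.* If $\pi_j=1$, there is no sampling error. Otherwise, by the Chernoff bound, a given $\hat g(\theta)$ differs from its mean by more than $\alpha$ with probability at most $2e^{-\alpha^2m_j/3}$. There are at most $(d+1)^{4B\rho^j}$ pairs $S,S'$. A union bound and closeness give $|\hat g-g|\le2\alpha$ at every point used.

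The finite difference formed with $g$ is an average, over points $\theta\le\beta\mathbf 1_S+\beta\mathbf 1_{S'}$, of

$$\sum_{a\in S,\ b\in S',\ a\ne b}\mathbb E\Big[\xi_a\xi_b\prod_{c\ne a,b}(1-\theta_c\xi_c)\Big].$$

We have $q(S),q(S')\le4B$. By (P2), deleting the product changes this sum by at most $L(4B)^2\cdot8B\beta$. What remains equals

$$q(S)q(S')+\sigma\mathbf 1_S^\top\Gamma\mathbf 1_{S'}-(1+\sigma L)\sum_{a\in S\cap S'}q_a^2.$$

The last term has absolute value at most $16LB\beta$. By (1), $|\hat q_a-q_a|\le6\alpha w_a$, so $\hat q(S)\hat q(S')$ has error at most $72\alpha B^2$. The total error is at most

$$6\alpha/\beta^2+128LB^3\beta+16LB\beta+72\alpha B^2\le\kappa.\qquad∎$$

We store the samples by coordinate, as coordinated bottom-$N$ sketches [CK].

> 1. During the pass, maintain the Misra–Gries summaries and the $s$ complete items. For every literal $(a,u)$, keep the $N$ highest-ranked items with $x_a\ne u$, recording only their index, level and $a$th value.
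> 2. After the pass, search exhaustively for a sign $\hat\sigma$ and vectors $\hat\phi_a$ with $\|\hat\phi_a\|\le3\sqrt L\,w_a$ such that
> $$|\hat\sigma\langle\hat\phi(S),\hat\phi(S')\rangle-D(S,S')|\le2\kappa\quad\text{for all }j\text{ and }S,S'\in\mathcal S_j.$$
> The vectors have dimension $O(L^2B^4\kappa^{-2}\log d)$ and entries of $O(\log(d/\beta))$ bits.
> 3. Writing $\nu^j$ for the restriction of $\nu$ to $R_j$, run the surrogate algorithm with
> $$\Lambda\nu=\frac{4J}{\delta}\big(\hat q(\nu),\hat\phi(\nu^1),\dots,\hat\phi(\nu^J)\big).$$

**Theorem 3.3.** There is an absolute constant $c$ with the following property. Suppose the stream is $(\gamma/CJ)^c$-close to a model that has bounded influence, or more generally satisfies (P1)–(P4) with $L\le6C^3$. Then the algorithm solves subcube heavy hitters in one pass, in any order, using $\tilde O(d^{1+1/J})\operatorname{poly}(C/\gamma)$ space. Step 2 takes exponential time within this space. Afterwards each estimate takes $\tilde O(d)\operatorname{poly}(C/\gamma)$ time.

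*Proof.* Choose $c$ so that $(\gamma/CJ)^c\le\alpha$.

*Space.* Fix a coordinate $a$. At most one value occurs more than $N$ times among the $2N$ highest-ranked items. The lists for all other values lie within those $2N$ items, so the union of the lists has at most $3N$ entries. We store only this union. It can be maintained online because an item that leaves a list never returns. Step 1 thus needs $\tilde O(dN)$ space for the lists, and Step 2 holds one candidate at a time.

*The lists suffice.* For $a\in R_j$, we have $f(X_a\ne o_a)\le w_a<\rho^{1-j}$. The $j$th sample therefore has at most $2m_j\rho^{1-j}\le N/2$ items with $\xi_a=1$ in expectation. With probability $0.99$ it has at most $N$ for every $a$. All of them are then stored, so $D$ can be computed. Assume this event and that of Lemma 3.2.

*A solution exists.* By (P3), $\Gamma$ is the Gram matrix of vectors $\phi_a$ of norm at most $2\sqrt L\,w_a$. Apply Lemma 2.2 with $\eta=\kappa/(32LB^2)$. Every $\langle\phi(S),\phi(S')\rangle$ changes by at most $\kappa/2$, and rounding changes it by at most $\kappa/2$ more. The resulting vectors satisfy Step 2 with $\hat\sigma=\sigma$.

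*Every solution gives a signature.* On pairs from $\mathcal S_j$, the bilinear forms $\hat\sigma\langle\hat\phi(\cdot),\hat\phi(\cdot)\rangle$ and $\sigma\Gamma$ differ by at most $3\kappa$. A vertex of $\mathcal P$ has at most one fractional coordinate. Hence the restriction to $R_j$ of any point of $\mathcal P$ is a convex combination of indicators of sets in $\mathcal S_j$. Expanding $\nu^j$ as a difference of two such restrictions gives, whatever the signs,

$$(\nu^j)^\top\Gamma\nu^j\le\|\hat\phi(\nu^j)\|^2+12\kappa.$$

If $\|\Lambda\nu\|\le1$, the triangle inequality now yields

$$\sqrt{\nu^\top\Gamma\nu}\le\frac\delta4+J\sqrt{12\kappa}\le\frac\delta2,\qquad|q(\nu)|\le\frac\delta4+12\alpha B\le\frac\delta2.$$

The right side of (P4) is then at most $8LB\delta=\epsilon/2$. So $\Lambda$ is a signature with $t,A\le\operatorname{poly}(C/\gamma,\log d)$, and Theorem 2.1 applies. ∎

## 4 The Negative Dependence Assumption

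**The negative dependence assumption.** We now read the value $0$ as "absent". A polynomial with nonnegative coefficients is *completely log-concave* [AOV] if it and all its iterated derivatives in nonnegative directions are log-concave on the positive orthant or identically zero.

> The generating polynomial $G(z)=\mathbb E_Q\prod_{a:X_a\ne0}z_{a,X_a}$ is completely log-concave, and $Q(X_a=u)\le1-1/C$ whenever $u\ne0$.

The first condition holds for the uniform distribution on the bases of any matroid [AOV, Theorem 4.2]. It also holds for strongly Rayleigh distributions, which include determinantal point processes with symmetric kernels and random spanning trees [BBL].

In these models a coordinate may be determined by the others, so the argument in (3) fails. We use the *Rayleigh difference* instead. For a fixed real direction $\nu$, it is

$$\Delta_F=(\partial_\nu F)^2-F\,\partial_\nu^2F.$$

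Its nonnegativity is just log-concavity. We need its monotonicity.

**Lemma 4.1.** Let $F\not\equiv0$ be completely log-concave. On the positive orthant:

1. If $y\ge0$ and $p=\partial_yF/F\not\equiv0$, then $|\partial_\nu\ln p|\le\sqrt{\Delta_F}/F$.
2. $\Delta_F$ is nondecreasing in every variable.
3. If $F$ is affine in $z_i$ and $\nu_i=0$, then $\Delta_{\partial_iF}(\mathbf 1)\le\Delta_F(\mathbf 1)$.

*Proof.* Let $\mathcal H=-\nabla^2\ln F\succeq0$ and $h=\nu^\top\mathcal H\nu=\Delta_F/F^2$. We have

$$\partial_\nu p=-\nu^\top\mathcal Hy,\qquad y^\top\mathcal Hy=p^2-\partial_y^2F/F\le p^2.$$

Cauchy–Schwarz gives $(\partial_\nu p)^2\le p^2h$, which is part 1.

Since $\partial_yF$ is log-concave, $\partial_\nu^2\ln p\le h$. Together with part 1, this gives

$$-\partial_yh=\partial_\nu^2p=p\big(\partial_\nu^2\ln p+(\partial_\nu\ln p)^2\big)\le2ph.$$

Thus $\partial_y(F^2h)=F^2(2ph+\partial_yh)\ge0$. If instead $\partial_yF\equiv0$, then $\Delta_F$ is constant along $y$. This proves part 2.

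For part 3, set all other variables to $1$. Then $\Delta_F$ is a polynomial of degree at most two in $z_i$, and its $z_i^2$ coefficient is $\Delta_{\partial_iF}(\mathbf 1)$. It is nonnegative and nondecreasing for $z_i>0$, so its constant and linear coefficients are nonnegative. Evaluate at $z_i=1$. ∎

The next lemma shows that two derivatives at a single point control the variation of the polynomial on the whole unit cube.

**Lemma 4.2.** Let $G$ be multiaffine and completely log-concave, with $G(\mathbf 1)=1$. Let $F=\partial_{i_1}\cdots\partial_{i_r}G$, and suppose $\nu$ vanishes at $i_1,\dots,i_r$. Then for $0\le z\le\mathbf 1$,

$$|\partial_\nu F(z)|\le|\partial_\nu G(\mathbf 1)|+(r+1)\sqrt{\Delta_G(\mathbf 1)}.$$

*Proof.* We may assume $F\not\equiv0$ and, by continuity, $z>0$. Put $\tau=\sqrt{\Delta_G(\mathbf 1)}$ and $F_j=\partial_{i_1}\cdots\partial_{i_j}G$. Multiaffinity gives $F(z)\le F_j(\mathbf 1)\le1$. By parts 2 and 3 of Lemma 4.1, $\Delta_{F_j}\le\tau^2$ on the cube. By part 1,

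$$|\partial_\nu\ln F_j(\mathbf 1)-\partial_\nu\ln F_{j-1}(\mathbf 1)|\le\frac{\tau}{F_{j-1}(\mathbf 1)}\le\frac{\tau}{F(z)}.$$

Next take $y=\mathbf 1-z$. On the segment from $z$ to $\mathbf 1$, part 1 gives

$$|\partial_y\partial_\nu\ln F|\le\tau\,\frac{\partial_yF}{F^2}=-\tau\,\partial_y(1/F).$$

Integrating, $|\partial_\nu\ln F(z)-\partial_\nu\ln F(\mathbf 1)|\le\tau/F(z)$. Add these $r+1$ bounds and multiply by $F(z)\le1$. ∎

Let $K=\operatorname{diag}(q)-\mathrm{Cov}(\xi)$, a matrix indexed by $R$. Its diagonal entries are $q_a^2$.

**Lemma 4.3.** Under negative dependence, (P1)–(P4) hold with $L=6C^2$ and $\sigma=-1$. Moreover, $K\succeq0$, and for all $\theta,\theta'\in\mathcal P_H$,

$$|Q(H,\theta)-Q(H,\theta')|\le|q(\nu)|+(2BC+1)\sqrt{\nu^\top K\nu}.\tag{4}$$

*Proof.* Log-concavity gives $G(z)\le\exp\langle\nabla G(\mathbf 1),z-\mathbf 1\rangle$ for all $z\ge0$. We use this three times, leaving unspecified variables at $1$.

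Suppose the zero literals of $E$ have total cost $\mu$, and its $r$ nonzero literals have probabilities $p_1,\dots,p_r$, which we may assume positive. Setting to $0$ the variables of the former coordinates gives $Q(E)\le e^{-\mu}$. Setting the variables of the latter literals to $1/p_i$ gives

$$Q(E)\le\prod_ip_ie^{1-p_i}\le e^{-r/(2C^2)}.$$

Hence $Q(E)\,\mathrm{cost}(E)\le Q(E)(\mu+r)\le1+C^2$, which proves (P1).

Every default is $0$, because $2\beta<1/C$. For three quiet coordinates with positive $q_a$, setting their variables to $1+1/q_a$ gives (P2) with constant $e^3\le L$.

Lift $\nu\in\mathbb R^R$ by giving each variable $z_{a,u}$ the direction $\nu_a$. Then $\partial_\nu G(\mathbf 1)=q(\nu)$, and

$$0\le\Delta_G(\mathbf 1)=q(\nu)^2-\sum_{a\ne b}\nu_a\nu_b\,\mathbb E\,\xi_a\xi_b=\nu^\top K\nu.$$

So $\Gamma\succeq K\succeq0$, which proves (P3).

Finally, a nonzero literal has weight at least $1/(2C)$, so a head has $r\le2BC$ of them. Let $F$ be the derivative of $G$ in their variables. Then $Q(H,\theta)=F(z)$, where $z_{a,u}=0$ if $H$ requires $X_a=0$, $z_{a,u}=1-\theta_a$ for quiet $a$ outside $H$, and all other variables are $1$. Integrating Lemma 4.2 from $\theta'$ to $\theta$ proves (4), and hence (P4). ∎

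**Algorithm details.** The algorithm of Section 3 now applies. With a second pass and accurate pair marginals, a linear sketch can replace its search. Put

$$\beta=\frac1{4L},\quad\delta=\frac{\epsilon}{16LB},\quad\zeta=\frac{\delta^2}{8B},\quad W=\operatorname{diag}(w),\quad k_a=W^{-1/2}Ke_a,$$

where $e_a$ is a standard basis vector. Draw $\Pi$ as in Lemma 2.2 with $\eta=\zeta^2/(32B^2)$.

> 1. First pass: compute the weights with $\alpha=\gamma/10$, and sample $s$ items.
> 2. Second pass: using stream averages for expectations, compute every $q_a$ and every
> $$\Pi k_a=q_a\,\Pi W^{-1/2}q-\mathbb E\big[\xi_a\,\Pi W^{-1/2}(\xi-e_a)\big].$$
> 3. Run the surrogate algorithm with the computed version of $2\Lambda$, where $\Lambda\nu=\zeta^{-1}\big(q(\nu),\Pi k(\nu)\big)$.

**Theorem 4.4.** There is an absolute constant $c$ such that the following hold for every model $Q$ satisfying the negative dependence assumption.

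1. If the stream is $(\gamma/CJ)^c$-close to $Q$, the conclusions of Theorem 3.3 hold.
2. Suppose the stream is $\gamma/10$-close to $Q$, and agrees with it within $(\gamma/Cd)^c$ on cells with at most two literals. Then two passes, in any order, solve subcube heavy hitters. The space, the time per item and the time per estimate are all $\tilde O(d)\operatorname{poly}(C/\gamma)$.

*Proof.* Part 1 follows from Lemma 4.3 and Theorem 3.3.

For part 2, note that $0\preceq K\preceq\operatorname{diag}(q)\preceq2W$. This implies $KW^{-1}K\preceq2K$, so $\|k_a\|^2\le2q_a^2\le8w_a^2$. Suppose $\|\Lambda\nu\|\le1$. Lemma 2.2 and (2) give

$$\|k(\nu)\|^2\le\|\Pi k(\nu)\|^2+32\eta B^2\le2\zeta^2.$$

Consequently,

$$\nu^\top K\nu=\langle W^{1/2}\nu,k(\nu)\rangle\le\sqrt{2B}\cdot\sqrt2\,\zeta\le\delta^2/4.$$

Also $|q(\nu)|\le\zeta$. By (4), $\Lambda$ is a signature with $A=O(1/\zeta)$.

The computed matrix depends only on the frequencies of cells with at most two literals. For large $c$ and logarithmic precision, each of its columns is within $1/d\le w_a$ of the corresponding column of $2\Lambda$. If it maps $\nu$ to a vector of norm at most $1$, then $\|2\Lambda\nu\|\le2$. It is therefore also a signature. Apply Theorem 2.1. ∎

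## 5 The Unpredictability Assumption

**The unpredictability assumption.** We now drop the bound on the sum of influences. No graph or conditional independence is assumed.

> For every literal, $q_{a,u}/C\le Q(X_a\ne u\mid X_{-a})\le Cq_{a,u}$ almost surely.

In this section the items are independent samples from $Q$, and constants may depend on $C$ and $\gamma$. As in Lemma 3.1, (P1) holds with $L=C$. Set $\delta=\epsilon/(16B)$ and $\beta=\delta/(4C)$.

For a tuple $\mathbf b$ of distinct quiet coordinates, write $\xi_{\mathbf b}$ and $w_{\mathbf b}$ for the products over its entries. The chain rule gives

$$\mathbb E[\xi_{\mathbf b}\mid X_{-\mathbf b}]\le(2C)^{|\mathbf b|}w_{\mathbf b}.\tag{5}$$

In particular, $\mathbb E\,e^{\langle\theta,\xi\rangle}\le\mathbb E\prod_b(1+2\theta_b\xi_b)\le e^{4CB}$ for $\theta\in\mathcal P$. So every fixed moment of $\langle\theta,\xi\rangle$ is bounded by a constant.

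**Algorithm details.** We no longer rely on covariances. Instead we learn a predictor for one coordinate at a time, record a few of its values, and discard it.

A *proxy* for $a\in R$ is a function $h_a$ of $X_{-a}$, with values in $[0,2C]$, such that

$$\big|\mathbb E[(\xi_a/w_a-h_a)\,\chi_{H,\theta}]\big|\le\delta$$

for every head $H$ avoiding $a$ and every $\theta\in\mathcal P_H$ with $\theta_a=0$.

**Lemma 5.1.** Let $h_a$ be proxies, and let $Y_1,\dots,Y_t$ be $t=O(\log d)$ samples from $Q$, independent of them. With probability $0.99$, the matrix $\Lambda_{ja}=w_ah_a(Y_j)/(\delta\sqrt t)$ is a $(t,2C/\delta)$-signature.

*Proof.* As in (3), $-\partial Q(H,\theta)/\partial\theta_a$ equals $w_a\mathbb E[h_a\chi_{H,\theta}]$ up to an error of $w_a(\delta+2Cq_a)\le2\delta w_a$. Hence

$$|Q(H,\theta)-Q(H,\theta')|\le\Big\|\sum_a\nu_aw_ah_a\Big\|_{L^2(Q)}+4B\delta.$$

By Hoeffding's inequality, the samples estimate every $\mathbb E\,h_ah_b$ within $\delta^2$. The squared norm above is then at most $\delta^2\|\Lambda\nu\|^2+4B^2\delta^2$. If $\|\Lambda\nu\|\le1$, the right side is at most $7B\delta\le\epsilon/2$. ∎

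We find proxies by the boosting argument of Trevisan, Tulsiani and Vadhan [TTV]. The difficulty is to find a distinguishing function without storing a large sample. For this we adapt the exhaustive sampling idea of Arora, Karger and Karpinski [AKK].

Fix $a$ and a candidate $h$, a function of $X_{-a}$ with values in $[0,2C]$. Its residual $\varrho=\mathbb E[\xi_a\mid X_{-a}]/w_a-h$ satisfies $|\varrho|\le2C$. For a head $H$ avoiding $a$, let $\mathcal P'=\{\theta\in\mathcal P_H:\theta_a=0\}$. A *test of order $r$* is a function

$$\psi=\mathbf 1_H\sum_{b_1,\dots,b_r\text{ distinct}}\ \prod_{i=1}^r\theta^i_{b_i}\xi_{b_i},\qquad\theta^1,\dots,\theta^r\in\mathcal P'.$$

For a sign $\sigma$, put $F(\theta^1,\dots,\theta^r)=\sigma\,\mathbb E\varrho\psi$. This form is symmetric and multilinear. For an $(r-1)$-tuple $\mathbf b$ of distinct quiet coordinates avoiding $a$ and $H$, define the linear function

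$$g_{\mathbf b}(\theta)=F(e_{b_1},\dots,e_{b_{r-1}},\theta)/w_{\mathbf b}.$$

For a list $\mathcal L$ of $\ell$ such tuples, let $g_{\mathcal L}$ be the average of their functions. A *response* to $\mathcal L$ is a point that maximizes $g_{\mathcal L}$ over $\mathcal P'$ up to additive error $\eta$.

**Lemma 5.2.** There are constants $r_0,\ell$ and $\eta>0$ with the following property. If $h$ is not a proxy, then for some $H$, $\sigma$ and $r\le r_0$, one can choose $r$ lists whose responses satisfy $F(\theta^1,\dots,\theta^r)\ge\delta/12$. Each list is chosen after seeing the responses to the earlier lists, and these responses may be arbitrary.

*Proof.* Choose $H,\theta$ with $|\mathbb E\varrho\chi_{H,\theta}|>\delta$. Expand $\chi_{H,\theta}=\sum_r(-1)^r\psi_r/r!$, where $\psi_r$ is the test of order $r$ with all arguments equal to $\theta$. By (5), $|\mathbb E\varrho\psi_r|\le2C(2CB)^r$. Choose $r_0\ge1$ so that the terms beyond $r_0$ contribute at most $\delta/2$. Since $\sum_r1/r!<3$, some $r\le r_0$ and some sign satisfy $F(\theta,\dots,\theta)\ge\delta/6$. If $r=0$ we are done.

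We show that any one argument can be replaced by a response at small loss. Let

$$\phi_{\mathbf b}=\sigma\,\mathbb E[\varrho\,\mathbf 1_H\,\xi_{\mathbf b}\mid X_{-\mathbf b}]/w_{\mathbf b}.$$

By (5), $|\phi_{\mathbf b}|\le(2C)^r$. For every $\theta\in\mathcal P'$,

$$g_{\mathbf b}(\theta)=\mathbb E\big[\phi_{\mathbf b}\langle\theta,\xi\rangle\big]-\sum_{c\in\mathbf b}\theta_cw_c\cdot\frac{\mathbb E\,\phi_{\mathbf b}\xi_c}{w_c}.$$

This is an inner product in $L^2(Q)\oplus\mathbb R^R$ between $\big(\langle\theta,\xi\rangle,(\theta_cw_c)_c\big)$ and a vector $\Phi_{\mathbf b}$ that does not depend on $\theta$. Both vectors have norm bounded by a constant.

With its other arguments fixed, $F$ is a nonnegative combination of the $g_{\mathbf b}$, with total coefficient $M\le B^{r-1}$. Sample $\ell$ tuples independently in proportion to their coefficients. The average of their vectors $\Phi_{\mathbf b}$ has expected squared distance $O(1/\ell)$ from its mean; this is Maurey's argument [Pis]. For a large enough constant $\ell$, some list therefore satisfies $|F-Mg_{\mathcal L}|\le M\eta$ on all of $\mathcal P'$.

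Replacing the free argument by any response to this list lowers $F$ by at most $3M\eta$. Take $\eta=\delta/(36r_0B^{r_0})$, and replace the arguments in turn. The total loss is at most $\delta/12$. ∎

By Hölder's inequality and the moment bound after (5), there is a constant $V$ with $\mathbb E\psi^2\le V$ for all tests of order at most $r_0$. Every estimate below uses a fresh block of the stream.

> 1. Compute weights from the first $\tilde O(d)$ items. Store the next $t$ items as $Y_1,\dots,Y_t$.
> 2. For each $a\in R$, start from $h=0$ and do the following.
>    - (a) Enumerate $H$, $\sigma$ and $r\le r_0$. Enumerate sequences of $r$ lists depth first, computing a response to each list and keeping it while the later lists vary.
>    - (b) For each resulting test $\psi$, estimate $F$ within $\delta/48$. If the estimate is at least $\delta/16$, replace $h$ by $h+\sigma\delta\psi/(24V)$, clipped to $[0,2C]$, and return to (a).
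>    - (c) If no test is accepted, record column $a$ of $\Lambda$ as in Lemma 5.1, and discard $h$.
> 3. Store $s$ more items, and run the surrogate algorithm.

**Theorem 5.3.** For all fixed $C$ and $\gamma$, there is a constant $K_0$ with the following property. Suppose the stream consists of $m\ge(dn)^{K_0}$ independent samples from a distribution satisfying the unpredictability assumption. Then subcube heavy hitters can be solved in one pass, polynomial time and $\tilde O(d)$ space.

*Proof.* Suppose first that all estimates are accurate. An accepted test has $F\ge\delta/24$, so its update lowers $\mathbb E\varrho^2$ by at least $(\delta/24)^2/V$. Clipping cannot increase the error, because the target lies in $[0,2C]$. Initially $\mathbb E\varrho^2\le4C^2$, so each coordinate has a constant number of updates. Any test with $F\ge\delta/12$ is accepted. By Lemma 5.2, the final $h$ is therefore a proxy.

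For any function $\psi$ of $X_{-a}$, we have $\mathbb E\varrho\psi=\mathbb E[(\xi_a/w_a-h)\psi]$. Thus every value of $F$, and every coefficient of $g_{\mathcal L}$, is the mean of an observable quantity bounded by $d^{O(1)}$. To compute a response, estimate the coefficients of $g_{\mathcal L}$ within $\eta/(2d)$ using $d$ counters, and solve a fractional knapsack problem.

There are $(dn)^{O(1)}$ heads and sequences of lists. By Hoeffding's inequality, blocks of polynomial length make all estimates accurate with probability $0.99$. The algorithm aborts if it exceeds the bound on the number of updates.

At any time we store $O(\log(dn))$ items, the weights, the matrix $\Lambda$, and a constant number of vectors describing $h$ and the current search. This takes $\tilde O(d)$ space. A test of constant order can be evaluated in polynomial time within that space.

With probability $0.99$, the initial block gives weights within a factor two of their targets. The items $Y_j$ are not used to construct the proxies, so Lemma 5.1 gives a signature. Theorem 2.1, applied with $f=Q$, then estimates every $Q(E)$ within $\epsilon$. Finally, Hoeffding's inequality over the $(n+1)^d$ cells shows that, with probability $0.99$, all stream frequencies are within $\gamma/10$ of $Q$. The total error is below $\gamma/3$. ∎

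## 6 Concluding Remarks

A model can save space in a stream even when it is far too large to store. In the three settings above, a short linear signature of each query makes a polylogarithmic sample sufficient for all queries. Several questions remain.

- Can the exhaustive search of Section 3 be replaced by a polynomial-time algorithm, for streams in arbitrary order?
- Can the bound $Q(X_a=u)\le1-1/C$ be removed under negative dependence?
- Do ferromagnetic Ising models with unbounded interactions admit near-linear sketches?
- What is the optimal dependence of the space on $C$ and $1/\gamma$?
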